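# Multi-Agent Submodular Coordination Needs Near-Quadratic Communication: A Sharp Threshold at $1-c$

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ agents wants to maximize a monotone submodular function of curvature $c$. Each agent chooses one action and sees only the marginal gains of its own actions. Recent consensus algorithms run on sparse networks, but they still deliver information about every agent to every other agent. We prove that this much communication is essentially unavoidable. The ratio $1-c$ needs no communication, whereas every larger constant ratio needs $N^{2-o(1)}$ bits. In particular, $N^{1.99}$ bits give no constant approximation for general submodular objectives. The bound is unconditional. It holds with polynomially many actions, for randomized interactive protocols with exact oracles, unlimited computation and a complete network. Since $\widetilde O(N^2/\epsilon)$ bits give the ratio $1-c/e-\epsilon$, both the threshold and the exponent are tight. In the online problem, we show that tracking costs $N^{1\pm o(1)}$ bits per unit of deviation of the maximizer sequence.

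## 1 Introduction

In target tracking, area monitoring and mapping, robots choose actions whose joint value has diminishing returns, and each robot can assess only its own options. Communication is a main obstacle to scaling such teams (Xu et al., 2024). Sequential greedy, for example, tells each agent the choices of all its predecessors, which takes $\Theta(N^2)$ action names. Its ratio is $\frac1{1+c}$ (Conforti & Cornuéjols, 1984), as is that of its online version OSG (Xu et al., 2023).

Zhang et al. (2025a) obtained the better ratio $\frac{1-e^{-c}}{c}$ on any connected network, and Zhang et al. (2025b) raised it to $1-c/e$. Two gaps remain. **i) Sparse networks still carry dense information.** In both works, each message describes the whole team. **ii) The evidence that this is necessary concerns greedy-type rules.** It does not cover agents that interact repeatedly, compress their messages, or compute on each other's behalf. This leads to the question:

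> *Can any protocol improve on uncoordinated play with substantially fewer than $N^2$ bits?*

We show that the answer is no.

The difficulty is that local oracles overlap. An interaction between two agents is visible to both, so the other agents jointly know an agent's oracle up to a function of that agent's own actions. A few well-informed agents might therefore work out everyone's best action and announce it. Standard reductions with private inputs do not address this. Indeed, for a public objective plus private modular terms, the ratio $1/2$ is free: toss a coin and optimize one of the two parts.

Our proof has three ingredients. First, we build a submodular function that stores exponentially many unrelated instructions for each agent, one for each word of a code. Second, we secret-share the relevant codeword, so that an agent's oracle reveals only one of its symbols. Third, we split each instruction among the other agents, so that recovering it is a hard number-on-the-forehead problem. An agent then knows all its instructions but not which one applies. Its teammates may learn which one applies, but cannot read it.

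Our contributions are as follows.

- For every $c\in(0,1]$, every constant ratio above $1-c$ requires $N^{2-o(1)}$ bits (Theorem 3). This is the main result.
- Above the greedy ratio $\frac1{1+c}$, we prove lower bounds for coverage objectives and for constantly many actions (Theorem 4).
- We match the main bound by combining known algorithmic techniques (Theorem 5), and we extend both bounds to dynamic regret (Theorem 6).

| Scope | Ratio | Communication | Reference |
|---|---|---|---|
| Best singleton | $1-c$ | $0$ | Section 2.1 |
| Sequential greedy | $\frac1{1+c}$ | $O(N^2\log m)$ bits | Conforti & Cornuéjols (1984) |
| MA-OSMA, MA-OSEA | $\frac{1-e^{-c}}c$ | $Nm$ reals per edge and step | Zhang et al. (2025a) |
| MA-SPL | $1-c/e$ | $Nm$ reals per edge and step | Zhang et al. (2025b) |
| Greedy only, $c=1$ | constant | $\Omega(N^2)$ edges | Grimsman et al. (2018) |
| **Every protocol** | $1-c+\epsilon$ | at least $N^{2-o(1)}$ bits | **Theorem 3** |
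| Algorithm 1 | $1-c/e-\epsilon$ | $O(\epsilon^{-1}N^2\log m)$ bits | Theorem 5 |

*Table 1: Known and new bounds. Each agent has $m$ actions.*

**Related Work.** The closest results are those of Gharesifard & Smith (2017) and Grimsman et al. (2018), who analyze greedy when each agent sees only some predecessors. Its ratio is at most the reciprocal of the independence number of the information graph. By Turán's theorem, a constant ratio therefore needs $\Omega(N^2)$ edges. Gharesifard & Smith list multi-round decisions as an open direction, and Grimsman et al. (2020) add limited message passing to the sequential model.

Lower bounds for general protocols are known for other ways of distributing the input. Examples are partitioned set systems (Assadi & Khanna, 2018), one-way submodular maximization (Feldman et al., 2020) and edge-partitioned matching (Huang et al., 2017). For two parties, communication nearly linear in the solution size suffices under partition constraints (Buchbinder et al., 2025). We know of no earlier near-quadratic bound for general protocols with local marginal oracles.

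## 2 Preliminaries and Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$ and $f(a\mid S)=f(S\cup\{a\})-f(S)$. The symbol $\log$ has base two. Asymptotics refer to $N\to\infty$ with $c$ and $\epsilon$ fixed.

**Submodularity and curvature.** Objectives are monotone and submodular, with $f(\emptyset)=0$ and $f(\{a\})\le1$. Curvature at most $c$ means that $f(a\mid S)\ge(1-c)f(\{a\})$ whenever $a\notin S$.

### 2.1 Problem Formulation

We use the oracle model of Zhang et al. (2025a). The agents $i\in[N]$ have disjoint action sets $\mathcal V_i$ of size $m$, with union $\mathcal V$. A *plan* contains one action of each agent, and $\mathrm{OPT}$ is the largest value of a plan. The input of agent $i$ is its entire oracle
$$\mathcal O_i(a,S)=f(a\mid S),\qquad a\in\mathcal V_i,\ S\subseteq\mathcal V .$$

A *protocol* has $R$ synchronous rounds and a shared random string. In each round, each agent may send a bit string to each other agent. The string may depend arbitrarily on its oracle, the random string and its earlier received messages. At the end, each agent chooses its action, which gives a plan $\mathcal A$.

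The protocol has *ratio* $\alpha$ if $\mathbb E f(\mathcal A)\ge\alpha\,\mathrm{OPT}$ for every objective of curvature at most $c$. Its *cost* is the total number of bits received, so a broadcast is charged once per listener. We write $\Gamma$ for the expected cost.

Silence is free, so without a limit on $R$, the timing of one bit could encode anything. We assume only $\log R=N^{o(1)}$.

The ratio $1-c$ needs no communication. If each agent plays its best singleton $a_i$, then
$$f(\mathcal A)\ge(1-c)\sum_i f(\{a_i\})\ge(1-c)\mathrm{OPT}.$$

In the online problem, an oblivious adversary fixes $f_1,\dots,f_T$. At step $t$, the agents play $\mathcal A_t$, obtain their oracles for $f_t$, and communicate for one round. They may retain past oracles. For optimal plans $\mathcal A_t^*$, define
$$\mathbf{Reg}_\alpha(T)=\sum_{t=1}^T\big(\alpha f_t(\mathcal A_t^*)-f_t(\mathcal A_t)\big),\qquad C_T=\sum_{t<T}|\mathcal A_{t+1}^*\,\Delta\,\mathcal A_t^*| .$$

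## 3 Codebook Functions and their Properties

### 3.1 Storing a codebook in a submodular function

Let $\mathbb F$ be a finite field and $K\ge2$ an integer.

**Definition 1.** A code $\mathcal W\subseteq\mathbb F^N$ is *separated on* $P\subseteq[N]$ if any two distinct words agree in at most $|P|/(4K^3)$ coordinates of $P$.

**Theorem 1** (Proof in Appendix B). *Let $\mathcal W$ be separated on $P$, and let $D^{w,j}\subseteq[M]$ be arbitrary sets for $w\in\mathcal W$ and $j\in P$. There is a normalized monotone submodular function $h$ on $P\times\mathbb F\times[M]$, with singleton values at most one, such that for every $w\in\mathcal W$:*

1. *If $a_j\in D^{w,j}$ for all $j\in P$, then $h(\{(j,w_j,a_j):j\in P\})=|P|$.*
2. *If $S$ has at most one element for each $j\in P$, then*
$$h(S)\le \frac{2|P|}K+\big|\{(j,v,a)\in S:\ v\ne w_j\ \text{ or }\ a\in D^{w,j}\}\big| .$$

**Remark 1.** When the agents' symbols spell $w$, agent $j$ earns almost nothing unless it follows the instruction $D^{w,j}$. The truncated minimum used to define $h$ follows the matroids of Balcan & Harvey (2011). Their construction needs low-value sets with small intersections. Ours may share many actions of the same agent, which calls for a different formula.

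### 3.2 Reading one entry of a codebook

In the number-on-the-forehead (NOF) model, $k$ players write on a common board. Player $u$ sees all of $X_1,\dots,X_k$ except $X_u$, and the board determines the output. The next theorem says that finding a common element remains hard despite advice from someone who sees everything, provided the adviser does not know which instance matters.

**Theorem 2** (Proof in Appendix C). *For integers $k,K\ge2$ and $q\ge1$, there are $M=O(K^34^kq^4)$ and a distribution $\mu$ on $k$-tuples of subsets of $[M]$ having exactly one common element, with the following property.*

*Let $(X^w)_{w\in\mathcal W}$ be independent samples from $\mu$. Let $Z$ be an $s$-bit function of all of them, and let $y\in\mathcal W$ be uniform and independent of them. For each $(z,w)$, let $\Pi_{z,w}$ be a public-coin protocol of at most $q$ bits in which player $u$ sees everything except $(X_u^{w'})_{w'\in\mathcal W}$. Then*
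$$\Pr[\Pi_{Z,y}\text{ outputs the common element of }X^y]\le \frac1K+\frac{s}{|\mathcal W|}.$$

**Remark 2.** The proof uses the discrepancy bound and polynomial approximation method of Sherstov (2012). It applies V. A. Markov's inequality as in the direct product argument of Aaronson (2005). The advice is removed by the multi-instance method (Impagliazzo & Kabanets, 2010; Chung et al., 2020).

## 4 Methodology

### 4.1 A Near-Quadratic Lower Bound for Every Protocol

Fix $c\in(0,1]$ and $\epsilon\in(0,1)$, and let $N$ be large. Put
$$K=\lceil5/\epsilon\rceil,\qquad \kappa=\Big\lfloor\frac{\log\log N}{2K}\Big\rfloor,\qquad r=K\kappa,\qquad k=\binom r{\kappa-1},$$
$$n=\big\lfloor N^{1-1/\kappa}/2\big\rfloor,\qquad \Lambda=\lceil\log(2N^2R+1)\rceil,\qquad b=\Big\lfloor \frac n{2\Lambda}\Big\rfloor,\qquad q=5k\Lambda N^2 .$$
Then $2\le k\le2^r\le\sqrt{\log N}$ and $b=N^{1-o(1)}$. Take $M$ and $\mu$ from Theorem 2, and index the $k$ players by the $(\kappa-1)$-subsets $H\subseteq[r]$.

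**Pools.** By the prime number theorem, there are distinct primes $p_1,\dots,p_r$ in $[N^{1/\kappa},2N^{1/\kappa}]$. The *pools of direction $l$* are the residue classes of $[N]$ modulo $p_l$. Each pool has at least $n$ agents. For $i\neq j$, let $H(i,j)$ be the set of directions in which $i$ and $j$ share a pool. Any $\kappa$ of the primes have product at least $N$, so
$$|H(i,j)|\le\kappa-1. \tag{1}$$

**Actions.** Let $\mathbb F=\mathbb F_Q$, where $Q$ is the least prime above $\max\{r,8^{4K^3}\}$. Fix a code $\mathcal W$ of size $2^n$ that is separated on every pool (Lemma 3). Let $\Sigma$ be the set of polynomials over $\mathbb F$ of degree less than $\kappa$, and set
$$\mathcal V_j=\{j\}\times\Sigma\times[M].$$
Thus $m=Q^\kappa M\le N^{8+o(1)}$.

> **Construction 1: The random objective**
>
> 1. Draw $y\in\mathcal W$ uniformly. Independently for each $j$, draw $\sigma_j\in\Sigma$ uniformly subject to $\sigma_j(0)=y_j$.
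> 2. For every $w\in\mathcal W$ and $j\in[N]$, independently draw $X^{w,j}=(X_H^{w,j})_H$ from $\mu$. Call its common element $x^{w,j}$. For $l\in[r]$, put $D_l^{w,j}=\bigcap_{H\not\ni l}X_H^{w,j}$.
> 3. For each pool $P$ of direction $l$, let $h_P$ be the function of Theorem 1 for the sets $D_l^{w,j}$, $j\in P$. Define
> $$\pi_P(S)=\{(j,\sigma(0),a):\ (j,\sigma,a)\in S,\ j\in P,\ \sigma(l)=\sigma_j(l)\}.$$
> 4. Output
> $$f(S)=(1-c)|S|+\frac cr\sum_P h_P(\pi_P(S)).$$

**Theorem 3** (Proof in Appendix D). *Every objective produced by Construction 1 is monotone submodular, has curvature at most $c$, and has $\mathrm{OPT}=N$. For any $R$-round protocol, let $\mathcal I$ be the set of agents that receive more than $b$ bits. With expectations taken over the objective and the protocol,*
$$\mathbb E f(\mathcal A)\le(1-c+\epsilon)N+\mathbb E|\mathcal I|+\frac\Gamma N\le(1-c+\epsilon)N+\frac{2\Gamma}b. \tag{2}$$
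*Consequently, the ratio $1-c+2\epsilon$ requires $\Gamma\ge\epsilon Nb/2=N^{2-o(1)}$.*

**Remark 3.** The traffic cannot be confined to a few hubs. If a protocol has ratio $1-c+2\epsilon$ and $\Gamma\le\epsilon N^2/2$, then on average at least $\epsilon N/2$ agents each receive $N^{1-o(1)}$ bits. The theorem applies to every network, since a protocol on a sparse graph is also one on the complete graph.

### 4.2 Coverage Objectives and Small Action Sets

Construction 1 uses polynomially many actions and an objective with an exponentially long description. Above the greedy ratio, each of these features can be removed separately.

**Theorem 4** (Proof in Appendix E). *Consider $R$-round protocols with ratio $\frac1{1+c}+\epsilon$.*

1. *For some $m=O(N/\epsilon)$, every such protocol has expected cost $\Omega(\epsilon^3N^2/\log(NR))$ on some weighted coverage function of polynomial size.*
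2. *For some $m$ depending only on $\epsilon$, every such protocol has an execution in which an agent receives $\Omega(N/\log(NR))$ bits.*

**Remark 4.** For every $c>0$, the ratios of Zhang et al. (2025a; 2025b) exceed $\frac1{1+c}$. Both parts therefore apply to any compression of their algorithms that preserves the ratio.

### 4.3 A Matching Protocol

Let $\ell(S)=\sum_{a\in S}f(a\mid\mathcal V\setminus\{a\})$ and $g=f-\ell$. Each agent can compute $\ell$ and the marginal gains of $g$ for its own actions. Algorithm 1 combines this decomposition (Sviridenko et al., 2017) with the distorted objective of Feldman (2021) and the sequential passes of Badanidiyuru & Vondrák (2014).

> **Algorithm 1: Multi-pass distorted greedy**
>
> For $\tau=1,\dots,J$, put $\omega_\tau=(1+1/J)^{\tau-1-J}$, and for $i=1,\dots,N$:
>
> 1. Let $\mathcal R$ contain each earlier announcement independently with probability $1/J$.
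> 2. Agent $i$ finds $a_{\tau,i}\in\mathcal V_i$ maximizing $\omega_\tau\mathbb E g(a\mid\mathcal R)+\ell(\{a\})$, and announces it along a spanning tree.
>
> Finally, each agent independently plays one of its $J$ announcements, chosen uniformly.

**Theorem 5** (Proof in Appendix F). *On every connected network, Algorithm 1 has ratio $1-c/e-1/J$. It uses at most $JN^2$ rounds, and each agent receives at most $JN\lceil\log m\rceil$ bits.*

**Remark 5.** Take $m=N^9$, padding Construction 1 with worthless actions. The communication complexity of a fixed ratio $\alpha$ is then zero for $\alpha\le1-c$, and $N^{2\pm o(1)}$ for $1-c<\alpha<1-c/e$.

### 4.4 Regret Analysis

**Theorem 6** (Proof in Appendix G). *Let $J\ge2$ divide $T$, and let all objectives have curvature at most $c$.*

1. *Suppose $\log T=N^{o(1)}$, and take $R=T$ in Section 4.1. There is a distribution on sequences with $C_T\le2NJ$ on which every algorithm of expected total cost $\Gamma$ has*
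$$\mathbb E\,\mathbf{Reg}_{1-c+2\epsilon}(T)\ge NT\Big(\epsilon-\frac{2\Gamma}{NJb}\Big).$$
2. *Let $m\ge2$ and $\eta\in(0,1]$. On every network of diameter at most $T/J$, there is an algorithm of expected total cost $O(JN^2\log(Nm))$ such that, on every sequence,*
$$\mathbb E\,\mathbf{Reg}_{1-c/e}(T)\le NT\Big(\eta+\frac{3(C_T+N)\ln(mJ)}{\eta NJ}\Big).$$

**Remark 6.** Suppose a bound $C\ge4N$ on $C_T$ is given. By part 1, regret at most $\epsilon NT/2$ needs $C\cdot N^{1-o(1)}$ bits. By part 2, $\widetilde O(CN/\epsilon^2)$ bits suffice when the horizon is long enough for the diameter condition.

Part 1 also limits tracking speed. Suppose each agent receives at most $B_0$ bits per step. If the objective is redrawn every $T/J\le\epsilon b/(4B_0)$ steps, the regret is linear, whatever the spectral gap of the network.

## 5 Conclusions and Future Work

Any constant improvement over the ratio of uncoordinated play requires nearly the communication of an all-to-all exchange. Up to a factor $N^{o(1)}$, that same budget already gives the ratio $1-c/e-\epsilon$.

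Our main bound is asymptotic, and we have not optimized the number of actions. Two questions remain open. The first is whether the $N^{o(1)}$ loss can be removed for ratios between $1-c$ and $\frac1{1+c}$. The second is the total communication needed with constantly many actions, where Theorem 4 bounds only the busiest agent.

## Appendix A: Auxiliary Lemmas

The *record* of a transmitted bit consists of its round, sender, receiver and value. A record or an end marker takes $\Lambda$ bits. Records are always listed in chronological order.

**Lemma 1.** *Suppose the agents are divided among $k$ players who share a board, and each player can simulate its own agents. With $3k\Lambda(\Gamma_0+1)$ bits, they can run the protocol until it ends or more than $\Gamma_0$ bits have crossed between players.*

*Proof.* Each player announces the next round in which it would send a crossing bit if no further crossing bit arrived, or announces that there is none. All players advance to the earliest announced round. Each writes its crossing records for that round, followed by an end marker. They then repeat, stopping after $\Gamma_0+1$ records. Every iteration except possibly the last writes a record, and each costs $2k\Lambda$ bits besides its records. ∎

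The next lemma adapts a counting argument for simultaneous messages (Babai et al., 2003).

**Lemma 2.** *Fix the random string, and let $m=N^{O(1)}$. Suppose an agent's oracle belongs to an indexed list of $N^{O(1)}$ candidates. There is a table of $2^{b\Lambda}N^{O(1)}$ bits, determined by this list, from which anyone knowing the true index can simulate the agent while it receives at most $b$ bits and sends at most $N^2$ bits.*

*Proof.* There are at most $2^{b\Lambda}$ lists of at most $b$ incoming records. For each such list and each candidate, store the first $N^2$ records that the agent sends and its final action. What the agent sends in a round depends only on earlier incoming records. It can therefore be read from the entry for the records received so far. ∎

When either limit is exceeded, we let the simulated agent fall silent and play a default action.

**Lemma 3.** *Let $|\mathbb F|\ge8^{4K^3}$. Given at most $2^n$ subsets of $[N]$, each of size at least $n$, some code of size $2^n$ is separated on all of them.*

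*Proof.* A uniform word agrees with a fixed word in more than $|P|/(4K^3)$ coordinates of $P$ with probability at most
$$2^{|P|}|\mathbb F|^{-|P|/(4K^3)}\le4^{-n}.$$
By a union bound, any separated code with fewer than $2^n$ words can be extended. ∎

**Lemma 4.** *Let $X$ be random, and let $Z=Z(X)$ take at most $2^s$ values, where $s\ge1$. Let $\delta_{z,w}(X)\in[0,1]$ satisfy $\mathbb E\prod_{u=1}^s\delta_{z,w_u}(X)\le\gamma^s$ for every $z$ and all distinct $w_1,\dots,w_s\in\mathcal W$. If $y\in\mathcal W$ is uniform and independent of $X$, then*
$$\mathbb E\,\delta_{Z,y}(X)\le2\gamma+s/|\mathcal W|.$$

*Proof.* We may assume $s\le|\mathcal W|$. Let $\delta(X)$ be the average of $\delta_{Z(X),w}(X)$ over $w$. Draw $w_1,\dots,w_s$ uniformly without replacement. After fewer than $s$ draws, the average over the remaining words is at least $(\delta(X)-s/|\mathcal W|)_+$. By Jensen's inequality,
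$$\Big(\mathbb E\delta(X)-\frac s{|\mathcal W|}\Big)_+^s\le\mathbb E\prod_u\delta_{Z,w_u}(X)\le\sum_z\mathbb E\prod_u\delta_{z,w_u}(X)\le(2\gamma)^s.\qquad∎$$

## Appendix B: Proof of Theorem 1

For $j\in P$, $A\subseteq[M]$ and $U\subseteq\mathcal W$, define
$$\psi_j(A,U)=\begin{cases}\min\{|A|,K\},&U=\emptyset,\\ \min\{1,\ |A\cap D^{w,j}|+|A|/K\},&U=\{w\},\\ -K\binom{|U|}2,&|U|\ge2.\end{cases}$$
This function is nondecreasing in $A$. It is also jointly submodular in $(A,U)$, as we see by checking the three kinds of second differences.

- For fixed $U$, it is constant or a concave function of a nonnegative modular function of $A$.
- The gain from a new element of $A$ is nonincreasing in $U$. It equals $\mathbf 1[|A|<K]$ for $U=\emptyset$, lies in $[0,\mathbf 1[|A|<K]]$ for $|U|=1$, and vanishes for $|U|\ge2$.
- The gain from a new word is nonincreasing in $U$. It is at least $-K$ for $U=\emptyset$, lies in $[-K-1,-K]$ for $|U|=1$, and equals $-K|U|\le-K-1$ for $|U|\ge2$.

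Call a pair $(j,v)\in P\times\mathbb F$ a *cell*. Put $S_{j,v}=\{a:(j,v,a)\in S\}$ and, for $W\subseteq\mathcal W$, put $W_{j,v}=\{w\in W:w_j=v\}$. These maps preserve unions and intersections. Hence
$$\Phi(S,W)=\frac{|P||W|}K+\sum_{(j,v)}\psi_j(S_{j,v},W_{j,v})$$
is jointly submodular, and it is nondecreasing in $S$.

The negative terms of $\Phi$ charge $K$ for each agreement on $P$ between two words of $W$. If $|W|\le4K$, their total magnitude is at most
$$K\binom{|W|}2\frac{|P|}{4K^3}\le\frac{|P||W|}{2K}.$$
So for $|W|\le4K$,
$$\Phi(S,W)\ge\frac{|P||W|}{2K}+\sum_{(j,v):\,|W_{j,v}|\le1}\psi_j(S_{j,v},W_{j,v}), \tag{3}$$
and every term on the right is nonnegative. Define
$$h(S)=\min\Big\{|P|,\ \min_{|W|\le2K}\Phi(S,W)\Big\}.$$
Then $h$ is monotone, and $0\le h(S)\le\Phi(S,\emptyset)\le|S|$. By (3), $\Phi(S,W)\ge|P|$ when $2K\le|W|\le4K$. Therefore $h(S)\le\Phi(S,W)$ for all $|W|\le4K$.

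**Submodularity.** Consider sets $S,S'$. If either has value $|P|$, the submodular inequality follows from monotonicity and $h\le|P|$. Otherwise, take minimizers $W,W'$. Since $|W\cup W'|\le4K$,
$$h(S)+h(S')\ge\Phi(S\cup S',W\cup W')+\Phi(S\cap S',W\cap W')\ge h(S\cup S')+h(S\cap S').$$

**Part 1.** Let $|W|\le2K$. All but at most $|W||P|/(4K^3)$ of the cells $(j,w_j)$ satisfy $W_{j,w_j}\subseteq\{w\}$. Each such cell contributes one to (3). The first term of (3) makes up for the remaining cells, so $\Phi(S,W)\ge|P|$.

**Part 2.** Use $h(S)\le\Phi(S,\{w\})$. The first term of $\Phi$ is $|P|/K$. An element with $v=w_j$ and $a\notin D^{w,j}$ contributes $1/K$, and every other element contributes one. ∎

## Appendix C: Proof of Theorem 2

A *cylinder intersection* is a product of $k$ Boolean functions, the $u$-th of which does not depend on the input hidden from player $u$. The transcripts of a deterministic $q$-bit NOF protocol partition its inputs into at most $2^q$ cylinder intersections.

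Let $\nu$ be the following distribution. The sets $X_1,\dots,X_{k-1}\subseteq[L]$ are uniform subject to having exactly one common element, and $X_k\subseteq[L]$ is uniform and independent. We use two published results.

**Fact 1** (Sherstov, 2012; see also Rao & Yehudayoff, 2015). *For $d$ independent samples $X^1,\dots,X^d$ from $\nu$ and any cylinder intersection $\chi$ on them,*
$$\Big|\mathbb E\Big[\chi\prod_{e=1}^d(-1)^{|X^e_1\cap\dots\cap X^e_k|}\Big]\Big|\le\Big(\frac{2^{k-1}-1}{\sqrt L}\Big)^d.$$

**Fact 2** (V. A. Markov's inequality, rescaled to $[0,1]$). *If a real polynomial $p$ has degree at most $d$, its coefficient of $\theta^s$ has magnitude at most $\frac{(2d)^{2s}}{(2s)!}\max_{[0,1]}|p|$.*

Let $\nu_0$ and $\nu_1$ be $\nu$ conditioned on the $k$ sets having zero and one common elements. Both events have probability $1/2$, so Fact 1 gives
$$|\langle(\nu_1-\nu_0)^{\otimes d},\chi\rangle|\le(2^k/\sqrt L)^d. \tag{4}$$
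Set $B=30Kq^2$, $L=(360Kq2^k)^2$ and $M=BL$. Then $2^k/\sqrt L=q/(12B)$.

To sample from $\mu$, split $[M]$ into $B$ blocks of length $L$. Draw one uniformly chosen block from $\nu_1$ and all other blocks from $\nu_0$, independently.

**Lemma 5.** *For every $s\ge1$, an NOF protocol of $sq$ bits finds the common elements of $s$ independent samples from $\mu$ with probability at most $(2K)^{-s}$.*

*Proof.* We may assume that the protocol is deterministic. Say that it succeeds if each output lies in all $k$ sets of its instance. For a fixed transcript, each of these membership conditions involves only one set. Since $k\ge2$, the success indicator is a sum of at most $2^{sq}$ cylinder intersections.

Let $p(\theta)=\sum_dp_d\theta^d$ be the success probability when all $sB$ blocks are drawn independently from $\nu_0+\theta(\nu_1-\nu_0)$. Expand this product measure, and in each term fix the blocks that carry $\nu_0$. A cylinder intersection remains one under this restriction. For $d>sq$, inequality (4) gives
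$$|p_d|\le2^{sq}\binom{sB}d\Big(\frac q{12B}\Big)^d\le2^{sq}\Big(\frac{esq}{12d}\Big)^d\le2^{sq}4^{-d}.$$
These bounds sum to less than one. As $0\le p\le1$ on $[0,1]$, the truncation of $p$ to degree $sq$ is bounded by $2$ there. By Fact 2,
$$|p_s|\le2\,\frac{(2sq)^{2s}}{(2s)!}\le2(eq)^{2s}\le(15q^2)^s.$$

Success requires at least one $\nu_1$-block in each of the $s$ instances. Thus only the $B^s$ patterns with exactly one such block per instance contribute to $p_s$. It follows that $p_s$ is $B^s$ times the success probability under $\mu^{\otimes s}$. Finally, $15q^2/B=1/(2K)$. ∎

Now let $\delta_{z,w}(X)$ be the probability, over its coins, that $\Pi_{z,w}$ outputs the common element of $X^w$. For fixed $z$ and distinct $w_1,\dots,w_s$, run the $s$ protocols with independent coins. Condition on the instances with other indices and apply Lemma 5. This verifies the hypothesis of Lemma 4 with $\gamma=1/(2K)$, and Theorem 2 follows. ∎

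## Appendix D: Proof of Theorem 3

Each $\pi_P$ preserves unions and satisfies $\pi_P(S\cap S')\subseteq\pi_P(S)\cap\pi_P(S')$. Hence $h_P\circ\pi_P$ is monotone submodular, and so is $f$. Each agent lies in $r$ pools, so the gain from any new action lies in $[1-c,1]$. This gives curvature at most $c$ and $\mathrm{OPT}\le N$.

Let $o_j=(j,\sigma_j,x^{y,j})$ and $O=\{o_1,\dots,o_N\}$.

**Lemma 6.** *We have $f(O)=N$, and every plan $S$ satisfies $f(S)\le(1-c+3/K)N+|S\cap O|$.*

*Proof.* Since $x^{y,j}\in D_l^{y,j}$ for every $l$, Theorem 1(1) gives $h_P(\pi_P(O))=|P|$. Thus $f(O)=N$.

Now apply Theorem 1(2) with $w=y$ in every pool. After division by $r$, the terms $2|P|/K$ sum to $2N/K$. Consider an agent $j$ whose action is $(j,\sigma,a)\ne o_j$.

- If $\sigma\ne\sigma_j$, it can be counted only in directions with $\sigma(l)=\sigma_j(l)$. There are at most $\kappa-1$ of these.
- If $\sigma=\sigma_j$, then $\sigma(0)=y_j$, so it is counted only when $a\in D_l^{y,j}$. Since $a\ne x^{y,j}$, some $H$ has $a\notin X_H^{y,j}$. Then $a\in D_l^{y,j}$ forces $l\in H$, which again leaves at most $\kappa-1$ directions.

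Such an agent therefore contributes at most $\kappa/r=1/K$. An agent playing $o_j$ contributes at most one. ∎

**Lemma 7.** *For each agent $i$,*
$$\Pr[\,i\text{ plays }o_i,\ \ i\notin\mathcal I,\ \text{ and the cost is at most }N^2\,]\le2/K.$$

*Proof.* An agent's oracle depends only on the functions $h_P\circ\pi_P$ of its own pools. For a pool $P$ of direction $l$, this function is determined by the values $\sigma_j(l)$ and the sets $D_l^{w,j}$, for $j\in P$ and $w\in\mathcal W$.

*Step 1: Conditioning.* Let
$$\xi=\big(\sigma_j(l):\ j\ne i,\ l\in H(i,j)\big).$$
By (1), $\xi$ contains at most $\kappa-1$ evaluations of each $\sigma_j$, all at nonzero points. By polynomial interpolation, $\xi$ is uniform for every value of $y$, as in Shamir (1979). Hence it is independent of $y$.

Condition on $\xi$, on the protocol's random string, and on all $X^{w,j}$ with $j\ne i$. The instances $X^w:=X^{w,i}$ remain independent samples from $\mu$. The word $y$ remains uniform and independent of them.

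*Step 2: Agent $i$ becomes advice.* The oracle of agent $i$ is now determined by $(X^w)_w$ and $\sigma_i$. Apply Lemma 2 to the list of candidates indexed by $\sigma_i\in\Sigma$. The resulting table $Z$ is a function of $(X^w)_w$ alone. For large $N$, its length is
$$s\le2^{b\Lambda}N^{O(1)}\le2^{n/2}N^{O(1)}\le|\mathcal W|/K.$$

*Step 3: The other agents become NOF players.* By (1), we can assign each $j\ne i$ to a player $H\supseteq H(i,j)$. The oracle of $j$ depends on $(X^w)_w$ only through the sets $D_l^{w,i}$ with $l\in H(i,j)$. These directions lie in $H$, so none of these sets involves any $X_H^w$. Given $\sigma_1,\dots,\sigma_N$, player $H$ therefore knows the entire oracle of $j$.

*Step 4: Simulation.* Define $\Pi_{z,w}$ as follows. The players publicly sample $\sigma_1,\dots,\sigma_N$ from their conditional distribution given $\xi$ and $y=w$. They run the coordination protocol using Lemma 1 with $\Gamma_0=N^2$. One player simulates agent $i$ from the table $z$ and the index $\sigma_i$, and finally writes the last coordinate of that agent's action. If the simulation is cut off, they output a default value. This takes at most
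$$3k\Lambda(N^2+1)+\lceil\log M\rceil\le q$$
bits.

With $(z,w)=(Z,y)$, the simulated objective has the correct conditional distribution. On the event in the lemma, no limit is exceeded, so the simulation is exact and outputs $x^{y,i}$. Theorem 2 bounds the probability of this by $1/K+s/|\mathcal W|\le2/K$. Averaging over the conditioning proves the lemma. ∎

By Markov's inequality, the cost exceeds $N^2$ with probability at most $\Gamma/N^2$. Summing Lemma 7 over the agents gives
$$\mathbb E|\mathcal A\cap O|\le2N/K+\mathbb E|\mathcal I|+\Gamma/N.$$
Lemma 6 and $5/K\le\epsilon$ now give the first inequality of (2). The second follows from $\mathbb E|\mathcal I|\le\Gamma/b$ and $b\le N$. ∎

## Appendix E: Proof of Theorem 4

Both parts use objectives of the form
$$f(S)=\frac{(1-c)|S|+c\,h(S)+c\,|S\cap\mathcal L|}{1+c}, \tag{5}$$
where $\mathcal L\subseteq\mathcal V$, and $h$ is normalized monotone submodular with singleton values at most one. Such an $f$ has singleton values at most one and curvature at most $c$. The oracle of agent $i$ is determined by $h$ and $\mathcal L\cap\mathcal V_i$.

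**Part 1.** We isolate one agent at a time, in the spirit of Phillips et al. (2012). Let $\delta=\epsilon/3$, $d=\lfloor\delta N\rfloor$ and $m=\lceil N/\delta\rceil+2d$. Action $(i,x)$ covers target $x\in[m]$, and $h$ counts covered targets.

Draw a uniform $2d$-set $U\subseteq[m]$. Independently for each $i$, let $L_i$ consist of a uniform target $x_i\notin U$ and a uniform $(d-1)$-subset of $U$. Put $\mathcal L=\{(i,x):x\in L_i\}$. Then (5) is a weighted coverage function.

Let $O=\{(i,x_i):i\in[N]\}$. The expected number of pairs with $x_i=x_j$ is at most $\delta N$, so $\mathbb E\,\mathrm{OPT}\ge(1-\delta)N$.

For a plan $S$, the value $h(S)$ is at most $2d$ plus the number of agents playing outside $U$. Also, $|S\cap\mathcal L|$ is at most $|S\cap O|$ plus the number playing inside $U$. Since $c/(1+c)\le1/2$,
$$f(S)\le\frac N{1+c}+d+\frac{|S\cap O|}2.$$
The assumed ratio therefore forces $\mathbb E|\mathcal A\cap O|\ge2\delta N$.

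Let $b'=\lfloor\gamma\delta d/\Lambda\rfloor$ for a small absolute constant $\gamma$. We claim that agent $i$ plays $x_i$ while exchanging at most $b'$ bits with probability at most $\delta$. The claim gives $2\delta N\le\delta N+2\Gamma/b'$, which proves part 1.

Suppose the claim fails. In unique disjointness, Alice and Bob hold $u,v\in\{0,1\}^d$ with at most one common 1, and must decide whether there is one. This needs $\Omega(d)$ bits, even with public coins and error $1/3$ (Razborov, 1992).

Reserve three targets $e_{j,0},e_{j,1},e_{j,2}$ for each $j\in[d]$. Alice and Bob form
$$L_i=\{e_{j,u_j}:j\in[d]\},\qquad U=\{e_{j,0},\,e_{j,1+v_j}:j\in[d]\}.$$
Then $|L_i\setminus U|$ is the number of common 1s. They apply a public uniform permutation of $[m]$, and Bob samples the other agents' lists. If there is a common 1, the resulting instance has exactly the distribution above.

Alice simulates agent $i$ and Bob simulates the rest, using Lemma 1 with cutoff $b'$. They accept if the target chosen by $i$ lies in $L_i\setminus U$. They never accept disjoint inputs, and they accept intersecting inputs with probability above $\delta$. Repeating $\lceil2/\delta\rceil$ times solves unique disjointness with $O(\gamma d)+o(d)$ bits. For small $\gamma$, this is a contradiction.

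**Part 2.** Let $K=M=\lceil4/\epsilon\rceil$. By Lemma 3, there is a code $\mathcal W$ of size $2^N$, separated on $[N]$, over a field whose size depends only on $\epsilon$. Set $\mathcal V_j=\{j\}\times\mathbb F\times[K]$.

Draw $y\in\mathcal W$ and all $x^{w,j}\in[K]$ uniformly and independently. In (5), take $h$ from Theorem 1 with $D^{w,j}=\{x^{w,j}\}$, and take $\mathcal L=\{(j,v,a):v=y_j\}$. The plan $O=\{(j,y_j,x^{y,j}):j\in[N]\}$ has value $N$. Theorem 1(2) gives, for every plan $S$,
$$f(S)\le\frac N{1+c}+\frac NK+\frac{|S\cap O|}2.$$

Suppose that no agent ever receives more than $\lfloor N/(2\Lambda)\rfloor$ bits. Then no agent sends more than $N^2$ bits. Fix the random string, and apply Lemma 2 to every agent $j$, with candidates indexed by $y_j$. The combined table $Z$ has $s\le2^{N/2}N^{O(1)}$ bits and depends only on $(x^{w,j})_{w,j}$. The final plan is a function of $(Z,y)$.

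For a fixed table, agent $i$'s outputs on $s$ distinct words are all correct with probability at most $K^{-s}$. By Lemma 4, agent $i$ plays its action in $O$ with probability at most $2/K+s/2^N\le3/K$. The ratio is then at most $\frac1{1+c}+\frac5{2K}<\frac1{1+c}+\epsilon$, a contradiction. ∎

## Appendix F: Proof of Theorem 5

Let $O$ be an optimal plan. By submodularity, $g$ is monotone. By curvature, $\ell(O)\ge(1-c)f(O)$, so $g(O)\le cf(O)$.

Let $G_\tau=\mathbb E g(\mathcal R)$ after pass $\tau$, with $G_0=0$, and let $L_\tau=\sum_i\ell(\{a_{\tau,i}\})$. An announcement $a$ raises $\mathbb E g(\mathcal R)$ by $\mathbb E g(a\mid\mathcal R)/J$. Compare each agent's announcement with its action in $O$. Marginal gains only decrease during a pass, so
$$\omega_\tau J(G_\tau-G_{\tau-1})+L_\tau\ge\omega_\tau\big(g(O)-G_\tau\big)+\ell(O).$$
Divide by $J$ and use $\omega_{\tau+1}=(1+1/J)\omega_\tau$ to obtain
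$$\omega_{\tau+1}G_\tau-\omega_\tau G_{\tau-1}+L_\tau/J\ge(\omega_{\tau+1}-\omega_\tau)g(O)+\ell(O)/J.$$
Since $\omega_{J+1}=1$ and $\omega_1\le(1+1/J)/e$, summing gives
$$G_J+\frac1J\sum_\tau L_\tau\ge f(O)-\omega_1g(O)\ge(1-c/e-1/J)f(O).$$

For the final rounding, replace the agents' parts of $\mathcal R$ by single uniform announcements, one agent at a time. Each replacement preserves the inclusion probability of every announcement. The gain of $g$ over the other agents' parts is subadditive, so $\mathbb E g$ does not decrease. This is the lossless rounding argument of Zhang et al. (2025a). Also, $\mathbb E\ell(\mathcal A)=\sum_\tau L_\tau/J$, which proves the ratio.

Each of the $JN$ announcements takes at most $N$ rounds and reaches each other agent once. ∎

## Appendix G: Proof of Theorem 6

**Part 1.** Split the horizon into $J$ equal epochs, and use an independent objective from Construction 1 throughout each epoch. Then $C_T\le2NJ$. Let $\Gamma_e$ be the expected cost of epoch $e$.

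Earlier objectives are independent of the current one, so they can be included in the shared random string. The plan at any step of epoch $e$ is then the output of a protocol with at most $T$ rounds and expected cost at most $\Gamma_e$. By (2), that step has expected regret at least $\epsilon N-2\Gamma_e/b$. Summing over the steps proves the claim.

**Part 2.** Decompose $f_t=g_t+\ell_t$ as in Section 4.3, and regard $\ell_t$ as a vector. Let $F_t(\mathbf x)=\mathbb E_{\mathcal R\sim\mathbf x}\,g_t(\mathcal R)$, where $\mathcal R\sim\mathbf x$ contains each action $a$ independently with probability $x_a$. Theorem 2 of Zhang et al. (2025a), with $c=1$, states that for all $\mathbf x,\mathbf y\in[0,1]^{\mathcal V}$,
$$\Big\langle\mathbf y-\mathbf x,\int_0^1e^{z-1}\nabla F_t(z\mathbf x)\,dz\Big\rangle\ge(1-1/e)F_t(\mathbf y)-F_t(\mathbf x).$$
Let $\phi_t(\mathbf x)$ be this integral plus $\ell_t$. Suppose the agents play independently from the distributions that make up $\mathbf x$. The rounding argument of Appendix F and the bound $g_t\le cf_t$ give
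$$(1-c/e)f_t(\mathcal A_t^*)-\mathbb E f_t(\mathcal A_t)\le\langle\mathbf 1_{\mathcal A_t^*}-\mathbf x,\phi_t(\mathbf x)\rangle. \tag{6}$$

Hold $\mathbf x$ fixed during each of $J$ equal epochs. At the start of an epoch, draw a shared $z\in[0,1]$ with density proportional to $e^z$. Each agent samples its part of $\mathcal R\sim z\mathbf x$ and sends it along a shortest-path tree. This finishes within the epoch and costs $O(N^2\log(Nm))$ bits in expectation. The owner of $a$ can then compute
$$(1-1/e)\big(g_t(\mathcal R\cup\{a\})-g_t(\mathcal R\setminus\{a\})\big)+\ell_t(\{a\})\in[0,1],$$
which is an unbiased estimate of $[\phi_t(\mathbf x)]_a$.

Each agent averages these estimates over the epoch and updates its distribution by Fixed Share, with learning rate $\eta$ and mixing rate $1/J$. For any $J$ reward vectors in $[0,1]^m$, its regret against an action sequence with $s_i$ switches is at most
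$$2(s_i+1)\ln(mJ)/\eta+\eta J$$
(Cesa-Bianchi & Lugosi, 2006, Section 5.2).

Use as comparator the optimal plan at the first step of each epoch. Then $\sum_is_i\le C_T$. Replacing $\mathcal A_t^*$ by this comparator changes the sum of the right sides of (6) by at most $C_TT/J$. The expected regret is therefore at most
$$\frac TJ\Big(C_T+\frac{2(C_T+N)\ln(mJ)}\eta+\eta NJ\Big).$$
Since $\ln(mJ)/\eta\ge1$, this implies the stated bound. ∎
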